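# Dimension Independent Private Learning Beyond the Euclidean Norm: Schatten Norms and a Transition at $p=4/3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized linear models with convex Lipschitz losses can be learned privately with no dependence on the dimension when the parameter and the features have bounded Euclidean norm (Jain & Thakurta, 2014). We ask: *how much of this guarantee survives in other norms?*

We answer this for $d\times d$ parameters with a known bound on their Schatten $p$-norm and features bounded in the dual norm. For every fixed $1<p<\infty$, we give an $(\epsilon,\delta)$-differentially private algorithm whose excess risk on $n$ samples, for $\epsilon\le1$, is
$$\tilde O\big((n\epsilon)^{-\kappa(p)}\big),\qquad \kappa(p)=\min\{1/p,\ 1/2,\ 2-2/p\}.$$
The bound does not involve $d$, even logarithmically. The algorithm solves $O(\log n)$ convex programs, and for $p\ne2$ its predictor is nonlinear in the features. We show that no algorithm has a better exponent, whatever predictor it outputs, when $d$ is large and $\delta$ is at most a small multiple of $n^{-6}$. In this regime the Euclidean exponent $1/2$ is therefore attainable exactly for $4/3\le p\le2$. For the trace norm ($p=1$) and the same range of $\epsilon$ and $\delta$, small constant excess risk takes $d^{1/4}/\epsilon$ samples, up to factors logarithmic in $d$ and $1/\delta$.

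## 1. Introduction

The error of private convex learning usually grows polynomially with the dimension. Jain & Thakurta (2014, Theorem 1) showed that generalized linear models are an exception. Suppose the loss is convex and $L$-Lipschitz, the features have Euclidean norm at most $R$, and the risk minimizer has Euclidean norm at most $B$. Then output perturbation (Chaudhuri et al., 2011) with Gaussian noise has excess risk $\tilde O(LBR/(\epsilon\sqrt n))$ for $\epsilon\le1$. Arora et al. (2022) sharpened this to $\tilde O(LBR/\sqrt{n\epsilon})$ and showed that this rate is optimal.

Without privacy, the Euclidean norm plays no special role. The rate $1/\sqrt n$ holds for all $\ell_p$ and Schatten $p$-norms with $1<p\le2$, and for the trace norm up to a factor $\sqrt{\log d}$ (Kakade et al., 2012). These norms express approximate sparsity and approximate low rank. With privacy, passing through the Euclidean theorem costs a factor $d^{|1/2-1/p|}$. We remove this factor and determine the rate that remains.

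**Contributions.** The losses are convex and Lipschitz, and the norm bounds are known. In this summary, $1/n\le\epsilon\le1$.

1. We extend the Euclidean theorem to all Schatten norms with $1<p<\infty$, and hence to the corresponding $\ell_p$ norms (Theorem 1). For $4/3<p\le2$ the bound has the form of the best Euclidean one, with a constant depending on $p$ and no additional logarithm. The rate is $\tilde O((n\epsilon)^{-1/p})$ for $p>2$, and $\tilde O((n\epsilon)^{-(2-2/p)})$ for $p\le4/3$. For $p\neq2$ the predictor is linear in a spectral transform of the features.

2. We prove that these exponents are optimal for Schatten norms among arbitrary predictors, when $\delta\le cn^{-6}$ and $d\ge C(n\epsilon)^4$ (Theorem 2). So for $p<4/3$, privacy polynomially worsens the non-private rate even at constant $\epsilon$. With $\delta=0$, the exponent $1/2$ is unattainable for every $p<2$.

3. For the trace norm, we give a nonlinear predictor with excess risk $\tilde O(d^{1/8}/\sqrt{n\epsilon})$ (Theorems 3 and 4). Constant accuracy then takes $\tilde O(d^{1/4}/\epsilon)$ samples, against $\tilde O(d/\epsilon)$ from the Euclidean theorem. By Theorem 2, $\Omega(d^{1/4}/\epsilon)$ samples are necessary when $\delta\le cn^{-6}$. Hence the polylogarithmic dependence on $d$ that Jain and Thakurta obtained over the simplex does not carry over to the trace norm.

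**Related work.** Song et al. (2021) and Arora et al. (2022) give Euclidean bounds in terms of the rank of the data. Bassily et al. (2021a) obtain $\tilde O(\sqrt{\log d/(n\epsilon)})$ for linear models over the $\ell_1$ ball. General convex losses have been studied in $\ell_p$ norms by Asi et al. (2021) and Bassily et al. (2021b), and in Schatten norms by Gopi et al. (2023). For $p>1$ their bounds are polynomial in the dimension. Lower bounds of order $(n\epsilon)^{-1/2}$ and $(n\epsilon)^{-1/p}$ appear in Arora et al. (2022), so the new part of Theorem 2(a) is the exponent $2-2/p$. Improper procedures for dimension-free private regression in the Euclidean setting appear in Chen et al. (2025).

Several of our tools are borrowed. Splitting a spectrum into bands is the basic device of real interpolation (Bergh & Löfström, 1976). Andoni et al. (2018) used nonlinear maps from Schatten balls to Hilbert space for nearest neighbor search. Our hard instance is inspired by the vector-in-subspace problem (Klartag & Regev, 2011). Its analysis combines fingerprinting and score arguments (Bun et al., 2014; Cai et al., 2023; 2024) with relations between Fisher and mutual information (Aras et al., 2019; Barnes & Özgür, 2021). The estimator in Section 5 resembles the quantum state sketches of Gosset & Smolin (2019).

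**Organization.** Section 2 sets up the problem. Sections 3, 4 and 5 present the main algorithm, the lower bounds and the trace norm algorithm. Their proofs are in Appendices A, B and C.

## 2. Background and Problem Formulation

For $\theta,x\in\mathbb R^{d\times d}$, let $\langle\theta,x\rangle=\operatorname{tr}(\theta^\top x)$. The Schatten norm $\|\theta\|_p$ is the $\ell_p$ norm of the singular values. The conjugate exponent $q$ is given by $1/p+1/q=1$. We write $|\cdot|$ for Euclidean norms, including the Frobenius norm. Rectangular matrices are covered by padding with zeros, and vectors by diagonal matrices.

The data set $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $Dist$. The feature domain is $\{x:\|x\|_q\le R\}$, and each $\ell(\cdot;y)$ is convex and $L$-Lipschitz on $\mathbb R$. For a real-valued predictor $h$, let $F(h)=\mathbb E_{Dist}[\ell(h(x);y)-\ell(0;y)]$, and let $\widehat F(h)$ be its empirical version. The excess risk is
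$$\mathrm{Ex}(h)=F(h)-\min_{\|\theta\|_p\le B}F(\langle\theta,\cdot\rangle).$$
We write $\theta^*$ for a minimizer. Excess risk scales with $LBR$, so the algorithms and proofs take $L=B=R=1$. As is usual for output perturbation, we assume that convex programs are solved exactly.

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in O]+\delta$ for all events $O$ and all $\mathcal D,\mathcal D'$ that differ in one record. For $\epsilon>0$ and $0<\delta<1$, set
$$\mu=\mu(\epsilon,\delta)=\min\Big\{1,\frac{\epsilon}{2\sqrt{\ln(1/\delta)+\epsilon}}\Big\},\qquad m=n\mu .$$

**Fact 1** (Bun & Steinke, 2016). *Release adaptively chosen statistics of Euclidean sensitivities $\Delta_k$, adding noise $\mathcal N(0,\sigma_k^2I)$ to the $k$-th. If $\sum_k\Delta_k^2/\sigma_k^2\le\mu^2$, the result is $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$-differentially private. In particular it is $(\epsilon,\delta)$-differentially private.*

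**Fact 2** (Ball et al., 1994). *For $1<r\le2$, the function $\|\cdot\|_r^2/(2(r-1))$ is $1$-strongly convex with respect to the Schatten norm $\|\cdot\|_r$.*

## 3. Layered Output Perturbation

The cost of output perturbation is governed by two properties of the features. Their dual norm controls the sensitivity, and their Euclidean norm controls how much noise reaches the prediction. For $p<2$ the second is unbounded as $d$ grows. We split the prediction into layers in which one of these quantities decreases as the other increases.

**Definition 1.** A *layer* with constants $(A,c)$ on a Euclidean space $E$ consists of a feature map $\phi$ into $E$, a norm $\|\cdot\|\ge|\cdot|$ on $E$, and a regularizer $\psi\ge0$ with $\psi(0)=0$. We require that $\psi$ is $1$-strongly convex with respect to $\|\cdot\|$, and that for all $x$ and $w$,
$$|\phi(x)|\le A,\qquad |\langle w,\phi(x)\rangle|\le c\|w\| .$$

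**Algorithm 1.** The inputs are layers $u=0,\dots,K$, weights $\lambda_u>0$, and budgets $\mu_u>0$ with $\sum_u\mu_u^2\le\mu^2$. Set
$$\tau_k=\sum_{u=k}^K\frac{c_u^2}{\lambda_u},\qquad \sigma_k=\frac{2}{n\mu_k}\sqrt{\frac{\tau_k}{\lambda_k}} .$$
For $k=0,\dots,K$:

1. Minimize the following over $(w_k,\dots,w_K)$:
$$J_k=\widehat F\Big(\sum_{u<k}\langle\tilde w_u,\phi_u(\cdot)\rangle+\sum_{u\ge k}\langle w_u,\phi_u(\cdot)\rangle\Big)+\sum_{u\ge k}\lambda_u\psi_u(w_u).$$
2. Keep only the block $\widehat w_k$ of the minimizer. Release $\tilde w_k=\widehat w_k+b_k$, where $b_k\sim\mathcal N(0,\sigma_k^2I)$.

Output $h_{priv}(x)=\sum_{u=0}^K\langle\tilde w_u,\phi_u(x)\rangle$.

Each released layer is frozen before the remaining ones are fitted again. As a result, $\sigma_k$ involves only $c_k,\dots,c_K$. If all layers were released from one joint fit, the largest of the $c_u$ would enter every sensitivity bound.

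**Theorem 1** (Dimension independence). *Let $1<p<\infty$, $\epsilon>0$, $0<\delta<1$ and $m\ge2$. With the layers and parameters of Appendix A, Algorithm 1 is $(\epsilon,\delta)$-differentially private. For every $d$, and every loss and distribution as in Section 2,*
$$\mathbb E[\mathrm{Ex}(h_{priv})]\le C_p\,LBR\cdot\begin{cases}m^{-1/p},&2\le p<\infty,\\ m^{-1/2},&4/3<p\le2,\\ m^{-2/q}\ln^2m,&1<p\le4/3,\end{cases}$$
*where $C_p$ depends only on $p$. The algorithm solves $O(\log n)$ strongly convex programs, each in $O(d^2\log^2(dn))$ variables.*

For $p=2$ there is a single layer, and we recover the Euclidean theorem with the dependence on $\epsilon$ found by Arora et al. (2022).

For $p<2$, layer $u$ pairs each spectral band of $\theta$ with the band of $x$ that lies $u$ steps further down. This gives $A_u\approx2^u$ and $c_u\approx2^{-2u/(q-2)}$. The noise from layer $u$ costs an amount proportional to $A_uc_u$. These products are summable exactly when $q<4$, that is, when $p>4/3$.

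## 4. Lower Bounds

The transition at $p=4/3$ is a property of the problem. Let $\kappa(p)=\min\{1/p,1/2,2/q\}$, so that $\kappa(1)=0$.

**Theorem 2.** *There are universal constants $c,C>0$ such that the following holds. Let $1\le p<\infty$, $1/n\le\epsilon\le1$, $B=R=1$ and $\ell(t;y)=|t-y|$. Let $\mathcal A$ be an $(\epsilon,\delta)$-differentially private algorithm that outputs an arbitrary predictor $h$.*

*(a) If $\delta\le cn^{-6}$ and $d\ge C(n\epsilon)^4$, then $\mathbb E[\mathrm{Ex}(h)]\ge c\,(n\epsilon)^{-\kappa(p)}$ for some distribution.*

*(b) If $\delta=0$ and $d\ge C(n\epsilon)^2$, then $\mathbb E[\mathrm{Ex}(h)]\ge c\,(n\epsilon)^{-1/q}$ for some distribution.*

The proof hides a matrix of rank $a$ in Gaussian features of size about $a^2\times a^2$. Predicting well requires more than $a$ nats of information about the hidden matrix. A private algorithm reveals only $O((n\epsilon)^2)$ nats.

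## 5. Private ERM over the Trace Norm Ball

Now let $p=1$ and $\epsilon\le1$. Put $M(x)=\begin{pmatrix}0&x\\x^\top&0\end{pmatrix}$, and let $\mathcal S$ be the set of positive semidefinite $2d\times2d$ matrices of trace one. As Jain and Thakurta do over the simplex, we regularize by entropy. We then release a noisy sketch of the *square root* of the minimizer.

**Algorithm 2.** Set
$$\lambda=\sqrt{\frac{d^{1/4}\ln(2/\delta)}{n\epsilon\ln(2d)}},\quad \Delta=\frac2{\lambda n},\quad \sigma=\frac{\Delta\big(1+\sqrt{2\ln(2/\delta)}\big)}{\mu(\epsilon,\delta/2)},\quad k=\Big\lceil\frac1{\sigma^2\sqrt d}\Big\rceil .$$
If $\sigma d^{1/4}>1$, output the zero predictor. Otherwise:

1. Compute $\widehat\rho=\arg\min_{\rho\in\mathcal S}\ \widehat F(\langle\rho,M(\cdot)\rangle)+\lambda\operatorname{tr}(\rho\ln\rho)$.
2. Draw independent standard Gaussian $2d\times k$ matrices $G_0,G_1,G_2$. Release $Y_j=\widehat\rho^{\,1/2}G_0/\sqrt k+\sigma G_j$ for $j=1,2$.
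3. Output $h_{priv}(x)=\operatorname{tr}(Y_1^\top M(x)Y_2)$.

**Theorem 3** (Privacy guarantee). *For $0<\epsilon\le1$ and $0<\delta<1$, Algorithm 2 is $(\epsilon,\delta)$-differentially private.*

**Theorem 4** (Utility guarantee). *For the same $\epsilon$ and $\delta$, in the setting of Section 2 with $p=1$,*
$$\mathbb E[\mathrm{Ex}(h_{priv})]=O\Bigg(LBR\sqrt{\frac{d^{1/4}\ln(2d)\ln(2/\delta)}{n\epsilon}}\Bigg).$$

## 6. Discussion

Theorems 1 and 2 match up to factors depending on $p$, $\log(n\epsilon)$ and $\log(1/\delta)$. Four limitations remain.

- The lower bound is proved only for $\delta\le cn^{-6}$.
- Its instance uses non-diagonal matrices, so it does not show that Theorem 1 is optimal for $\ell_p$ vectors with $p<4/3$.
- We do not know whether predictors linear in $x$ attain the rates of Theorem 1 for $p\ne2$.
- For $p=1$, our bounds match only at constant accuracy.

## A. Proof of Dimension Independence for Layered Output Perturbation (Theorem 1)

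We first analyze Algorithm 1 for arbitrary layers. We then construct the layers and choose the parameters.

**Lemma 1.** *Algorithm 1 is $(\epsilon,\delta)$-differentially private. For any fixed $w_0^*,\dots,w_K^*$, with $h^*=\sum_u\langle w_u^*,\phi_u(\cdot)\rangle$,*
$$\mathbb E[F(h_{priv})]-F(h^*)\le\sum_{u=0}^K\lambda_u\psi_u(w_u^*)+\frac{2\tau_0}n+\sum_{k=0}^K\sigma_kA_k .$$

*Proof.* **Privacy.** Fix $\tilde w_0,\dots,\tilde w_{k-1}$. Let $v=(v_k,\dots,v_K)$ be the difference between the minimizers of $J_k$ on two neighboring data sets, and put $\|v\|^2=\sum_{u\ge k}\lambda_u\|v_u\|_u^2$. Both objectives are $1$-strongly convex in this norm, so each increases by at least $\|v\|^2/2$ when evaluated at the other's minimizer. Adding the two inequalities cancels all shared terms. By the Lipschitz property and Cauchy–Schwarz,
$$\|v\|^2\le\frac2n\sum_{u\ge k}c_u\|v_u\|_u\le\frac2n\sqrt{\tau_k}\,\|v\| .$$
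Thus $|v_k|\le\|v\|/\sqrt{\lambda_k}\le\mu_k\sigma_k$, and Fact 1 applies.

**Empirical risk.** Let $V_k=\min J_k$ and $V_{K+1}=\widehat F(h_{priv})$. Substituting the discarded blocks of the $k$-th minimizer into the next objective gives, for $0\le k\le K$,
$$V_{k+1}\le V_k-\lambda_k\psi_k(\widehat w_k)+\frac1n\sum_i|\langle b_k,\phi_k(x_i)\rangle| .$$
The last term has expectation at most $\sigma_kA_k$. Write $\Psi(w)=\sum_u\lambda_u\psi_u(w_u)$ and $\widehat w=(\widehat w_0,\dots,\widehat w_K)$. Summing over $k$ and using $V_0\le\widehat F(h^*)+\Psi(w^*)$, we get
$$\mathbb E[\widehat F(h_{priv})+\Psi(\widehat w)]\le F(h^*)+\Psi(w^*)+\sum_k\sigma_kA_k .\tag{1}$$

**Generalization.** Condition on $b_0,\dots,b_K$, which are independent of $\mathcal D$. Let $h_w=\sum_u\langle w_u+b_u,\phi_u(\cdot)\rangle$, so that $h_{priv}=h_{\widehat w}$.

Let $e_1,\dots,e_n$ be independent uniform signs. The contraction inequality of Meir & Zhang (2003) states that $\mathbb E\sup_w[\sum_ie_if_i(a_i(w))-g(w)]\le\mathbb E\sup_w[\sum_ie_ia_i(w)-g(w)]$ for $1$-Lipschitz $f_i$ and arbitrary functions $a_i,g$. Symmetrization followed by this inequality gives
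$$\mathbb E\sup_w\big[F(h_w)-\widehat F(h_w)-\Psi(w)\big]\le\sum_u\lambda_u\,\mathbb E\,\psi_u^*\Big(\frac2{\lambda_un}\sum_ie_i\phi_u(x_i)\Big),$$
where $\psi_u^*$ is the convex conjugate.

We have $\psi_u^*(0)=0$. Strong convexity of $\psi_u$ implies (Kakade et al., 2012)
$$\psi_u^*(z+z')\le\psi_u^*(z)+\langle\nabla\psi_u^*(z),z'\rangle+\tfrac12\|z'\|_{u,*}^2 ,$$
where $\|\cdot\|_{u,*}$ is the dual norm. Add the $n$ summands one at a time. The linear terms have mean zero and $\|\phi_u(x_i)\|_{u,*}\le c_u$, so layer $u$ contributes at most $2c_u^2/(\lambda_un)$. Hence $\mathbb E[F(h_{priv})-\widehat F(h_{priv})-\Psi(\widehat w)]\le2\tau_0/n$. Adding (1) proves the lemma. ∎

**Lemma 2.** *Let $1<p<2$ and $\beta=2/(q-2)$. There are a Euclidean space $E$ of dimension $O(d^2\log(dn))$, a map $W$ into $E$, and layers $u=0,1,2,\dots$ on $E$ with*
$$A_u=3\cdot2^u,\qquad c_u=3\cdot2^{-\beta(u-2)},$$
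*such that the following holds whenever $\|\theta\|_p\le1$ and $\|x\|_q\le1$. We have $|W(\theta)|\le1$ and $\psi_u(W(\theta))\le q(u+1)/2$, and for every $K\ge0$,*
$$\Big|\langle\theta,x\rangle-\sum_{u=0}^K\langle W(\theta),\phi_u(x)\rangle\Big|\le\frac1n+\sum_{u>K}c_u .\tag{2}$$

*Proof.* Split the singular value decompositions as $\theta=\sum_{s\ge0}\theta_s$ and $x=\sum_{t\ge0}x_t$, where:

- $\theta_s$ collects the singular values $z$ of $\theta$ with $2^{-\beta(s+1)}<z^{p-1}\le2^{-\beta s}$;
- $x_t$ collects the singular values $z$ of $x$ with $2^{-\beta(t+1)}<z\le2^{-\beta t}$.

Then $\sum_s\|\theta_s\|_p^p\le1$ and $\sum_t\|x_t\|_q^q\le1$. In $\theta_s$ we have $z^{2-p}=(z^{p-1})^{q-2}\le4^{-s}$. In $x_t$ we have $z^{2-q}\le4^{t+1}$. Therefore
$$|\theta_s|^2\le4^{-s}\|\theta_s\|_p^p,\qquad |x_t|^2\le4^{t+1}\|x_t\|_q^q .\tag{3}$$

Let $S=\lceil\log_2(dn)\rceil$, and let $E$ be the space of tuples $w=(w^0,\dots,w^S)$ of $d\times d$ matrices. Define
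$$W(\theta)=(2^s\theta_s)_{s\le S},\qquad \phi_0(x)=\Big(2^{-s}\sum_{t\le s}x_t\Big)_{s\le S},\qquad \phi_u(x)=(2^{-s}x_{s+u})_{s\le S}\quad(u\ge1).$$
The $x_t$ are mutually orthogonal. So (3) gives $|W(\theta)|\le1$, $|\phi_0(x)|^2\le16/3$, and $|\phi_u(x)|^2\le4^{u+1}$ for $u\ge1$. This verifies the constants $A_u$.

For layer $0$, take $\|\cdot\|_0=|\cdot|$ and $\psi_0=\frac12|\cdot|^2$. This is valid because $c_0\ge3$.

For $u\ge1$, let $r'=qu$, let $r\in(1,p]$ be its conjugate exponent, and put $\zeta=1-1/u$. Then $(p-r)/(p-1)=r\zeta$ and $r'-q=r'\zeta$. The definitions of the bands give
$$\|\theta_s\|_r^r\le2^{\beta\zeta(s+1)r}\|\theta_s\|_p^p,\qquad \|x_t\|_{r'}^{r'}\le2^{-\beta\zeta tr'}\|x_t\|_q^q .\tag{4}$$
Let $N_u(w)$ be the Schatten $r$-norm of the block diagonal matrix with blocks $2^{-s-\beta\zeta(s+1)}w^s$. The norm of layer $u$ is $(|w|^2+N_u(w)^2)^{1/2}$, and its regularizer is
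$$\psi_u(w)=\tfrac12|w|^2+\frac{N_u(w)^2}{2(r-1)} .$$
Fact 2 gives the required strong convexity. By (4), $N_u(W(\theta))\le1$. Since $1/(r-1)=qu-1$, it follows that $\psi_u(W(\theta))\le qu/2$.

Hölder's inequality and (4) give
$$|\langle w,\phi_u(x)\rangle|\le N_u(w)\Big(\sum_s2^{\beta\zeta(s+1)r'}\|x_{s+u}\|_{r'}^{r'}\Big)^{1/r'}\le2^{-\beta\zeta(u-1)}N_u(w)\le c_uN_u(w),$$
because $\zeta(u-1)\ge u-2$. This verifies the constants $c_u$. It also shows that $|\langle W(\theta),\phi_u(x)\rangle|\le c_u$.

Finally, $\sum_{u\ge0}\langle W(\theta),\phi_u(x)\rangle=\sum_{s\le S}\langle\theta_s,x\rangle$. Each singular value of $\theta$ in a band $s>S$ satisfies $z\le z^{2-p}\le4^{-S}$. Since $\|x\|_\infty\le1$, these bands contribute at most $d\,4^{-S}\le1/n$ to $|\langle\theta,x\rangle|$. This proves (2). ∎

We now prove the theorem. Privacy follows from Lemma 1 in each case below. The symbol $\lesssim$ hides constants that depend only on $p$.

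For $1<p<2$, use the layers of Lemma 2 and the comparator $w_u^*=W(\theta^*)$ for every $u$. The two lemmas give
$$\mathbb E[\mathrm{Ex}(h_{priv})]\lesssim\sum_{u\le K}(u+1)\lambda_u+\frac{\tau_0}n+\sum_{k\le K}2^k\sigma_k+2^{-\beta K}+\frac1n .\tag{5}$$

**Case $4/3<p<2$.** Here $\beta>1$. Take $K=\lceil\log_2m\rceil$, $\lambda_u=m^{-1/2}(u+1)^{-3}$ and $\mu_u=\mu/(2(u+1))$. Then $\tau_k\lesssim\sqrt m\,(k+1)^34^{-\beta k}$, and so
$$2^k\sigma_k\lesssim m^{-1/2}(k+1)^42^{(1-\beta)k}.$$
This is summable in $k$. As $m\le n$, every term of (5) is $\lesssim m^{-1/2}$.

**Case $1<p\le4/3$.** Here $\beta\le1$. Let $\alpha=m^{-2/q}=m^{-\beta/(1+\beta)}$, so that $\alpha^2\ge1/m$. Take $K=\lceil(\log_2m)/(1+\beta)\rceil$, $\lambda_u=\alpha$ and $\mu_u=\mu/\sqrt{K+1}$. Then $\tau_k\lesssim4^{-\beta k}/\alpha$ and $2^{(1-\beta)K}\lesssim m\alpha^2$. Hence
$$2^k\sigma_k\lesssim\frac{2^{(1-\beta)k}\sqrt{K+1}}{\alpha m}\lesssim\alpha\sqrt{K+1}.$$
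Also $\tau_0/n\lesssim\alpha$ and $2^{-\beta K}\le\alpha$. So (5) is $\lesssim\alpha(K+1)^2\lesssim\alpha\ln^2m$.

**Case $p=2$.** Use one layer with $\phi_0(x)=x$, $\psi_0=\frac12|\cdot|^2$, $A_0=c_0=1$, $\mu_0=\mu$ and $\lambda_0=m^{-1/2}$. Lemma 1 gives the bound $5m^{-1/2}$.

**Case $p>2$.** Now $1<q<2$, so Lemma 2 applies with the roles of $\theta$ and $x$ exchanged and with $\beta=2/(p-2)$. Use one layer with feature map $x\mapsto W(x)$, regularizer $\frac12|\cdot|^2$, constants $(1,1)$ and budget $\mu$.

Let $K'=\lceil(\frac12-\frac1p)\log_2m\rceil$, and compare with $w^*=\sum_{u\le K'}\phi_u(\theta^*)$. This vector satisfies $|w^*|\le6\cdot2^{K'}$. With $\lambda_0=2^{-K'}m^{-1/2}$, Lemma 1 and (2) give
$$\mathbb E[\mathrm{Ex}(h_{priv})]\lesssim2^{K'}m^{-1/2}+2^{-\beta K'}+1/n\lesssim m^{-1/p},$$
since $\beta(\frac12-\frac1p)=\frac1p$. ∎

## B. Proof of the Lower Bounds (Theorem 2)

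Throughout this appendix, "Gaussian" means having i.i.d. $\mathcal N(0,1)$ entries, and $I(\cdot\,;\cdot)$ is mutual information in nats.

### B.1. Information Revealed by a Private Algorithm

**Lemma 3.** *Let $\Theta,\xi_1,\dots,\xi_n\in\mathbb R^D$ be independent Gaussian vectors. Let $h$ be the output of an $(\epsilon,\delta)$-differentially private algorithm on the records $\Theta+\xi_1,\dots,\Theta+\xi_n$. If $\epsilon\le1$ and $\delta D\le\epsilon^4$, then $I(\Theta;h)\le13(n\epsilon)^2$. If $\delta=0$, then $I(\Theta;h)\le n\epsilon$.*

*Proof.* If $\delta=0$, the output laws on any two data sets are within a factor $e^{n\epsilon}$ of each other. This gives the second claim.

For the first claim, let $f_h(\theta)$ be the posterior density of $\Theta$ given $h$, relative to the prior. This posterior is a mixture of normal laws with covariance $I/(n+1)$, so we may differentiate under the integral. This gives
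$$\nabla\ln f_h(\Theta)=\eta(\Theta,h),\qquad\text{where }\ \eta(\Theta,h)=\mathbb E\Big[\sum_i\xi_i\,\Big|\,\Theta,h\Big].$$
The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\int f\ln f\,d\gamma\le\frac12\int|\nabla\ln f|^2f\,d\gamma$ for a probability density $f$ relative to the Gaussian measure $\gamma$. Hence $I(\Theta;h)\le\Phi/2$, where
$$\Phi=\mathbb E|\eta|^2=\sum_i\mathbb E\langle\eta,\xi_i\rangle\le nD .$$

Fix $i$, and let $h'$ be the output when $\xi_i$ is replaced by an independent copy. Let $P$ and $Q$ be the laws of $(\Theta,\xi_i,h)$ and $(\Theta,\xi_i,h')$. Consider the function $T(\theta,\xi,o)=\langle\eta(\theta,o),\xi\rangle$. The pair $(\Theta,h')$ has the law of $(\Theta,h)$ and is independent of $\xi_i$. So $\mathbb E_QT=0$ and $\mathbb E_QT^2=\Phi$.

By privacy, the measures $\nu_1=(P-e^\epsilon Q)_+\le P$ and $\nu_2=(e^{-\epsilon}Q-P)_+\le Q$ each have mass at most $\delta$. Moreover $|P-Q|\le(e^\epsilon-1)Q+\nu_1+\nu_2$. Since $|\xi_i|^2$ has mean $D$ and variance $2D$,
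$$\int|\xi|^2\,d\nu_1\le\delta D+\sqrt{2\delta D}\le4\epsilon^2 .$$
Cauchy–Schwarz now gives $\int|T|\,d\nu_1\le2\epsilon\sqrt\Phi$ and $\int|T|\,d\nu_2\le\sqrt{\delta\Phi}\le\epsilon\sqrt\Phi$. Together with $e^\epsilon-1\le2\epsilon$, this yields $\mathbb E_PT\le5\epsilon\sqrt\Phi$. Summing over $i$ gives $\Phi\le5n\epsilon\sqrt\Phi$, so $\Phi\le25(n\epsilon)^2$. ∎

### B.2. Information Needed for Prediction

Let $a\le d$. Take independent Gaussian matrices $X\in\mathbb R^{d\times d}$ and $V,G\in\mathbb R^{d\times a}$, and define
$$\Sigma=I+V^\top V/d,\qquad Z=(XV/\sqrt d+G)\,\Sigma^{-1/2},\qquad \Omega=(Z,V).\tag{6}$$
Given $V$, the rows of $XV/\sqrt d+G$ are i.i.d. $\mathcal N(0,\Sigma)$. So $\Omega$ is Gaussian in $\mathbb R^{2da}$. The formula for normal conditional means gives
$$\mathbb E[X\mid\Omega]=Z\Sigma^{-1/2}V^\top/\sqrt d .\tag{7}$$

**Lemma 4.** *Let $h$ be conditionally independent of $X$ given $\Omega$, with $I(\Omega;h)\le a$. Let $g_h:\mathbb R^{d\times d}\to[-1,1]$ be an odd function determined by $h$. Then $\mathbb E\,g_h(X)\le4a/\sqrt d$.*

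*Proof.* We use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $X'$ be an independent copy of $X$, and put $X_t=X\cos t+X'\sin t$. For each $t$, the matrix $X_t$ and its derivative $\dot X_t$ are independent and Gaussian.

Form $\Omega_t$ as in (6) from $(X_t,V,G)$. Draw $h_t$ from the conditional law of $h$ given $\Omega=\Omega_t$, using fresh randomness. Set $f(t)=\mathbb E\,g_{h_t}(X)$. Then $f(0)$ is the quantity to be bounded. Also $f(\pi/2)=0$, because $h_{\pi/2}$ is independent of $X$ and each $g_h$ is odd.

Given $(X,X',V)$, the parameter $t$ only shifts the mean of the normal matrix $X_tV/\sqrt d+G$. Differentiating its density gives
$$f'(t)=d^{-1/2}\,\mathbb E\big[g_{h_t}(X)\langle GV^\top,\dot X_t\rangle\big].$$
The matrix $\dot X_t$ is independent of $(X_t,V,G,h_t)$, and $X$ is a function of $(X_t,\dot X_t)$. Conditioning on $(X_t,\dot X_t,h_t)$ therefore replaces $GV^\top$ by $\Gamma=\mathbb E[GV^\top\mid X_t,h_t]$. Thus
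$$|f'(t)|\le d^{-1/2}\,\mathbb E|\langle\Gamma,\dot X_t\rangle|=\sqrt{2/(\pi d)}\ \mathbb E|\Gamma| .$$

It remains to bound $\mathbb E|\Gamma|$. For a fixed matrix $A$ with $|A|=1$ and singular values $z_j$,
$$\mathbb E\exp\big(\tfrac12\langle A,GV^\top\rangle\big)=\prod_j(1-z_j^2/4)^{-a/2}\le e^{a/4}.$$
Apply the Donsker–Varadhan inequality $\mathbb E_P\varphi\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^\varphi$. Take $P$ to be the law of $(G,V)$ given $(X_t,h_t)$, take $Q$ to be its unconditional law, and take $A=\Gamma/|\Gamma|$ when $\Gamma\neq0$. Averaging gives
$$\tfrac12\,\mathbb E|\Gamma|\le I(G,V;X_t,h_t)+a/4 .$$
Since $(G,V)$ is independent of $X_t$,
$$I(G,V;X_t,h_t)=I(G,V;h_t\mid X_t)\le I(G,V,X_t;h_t)=I(\Omega;h)\le a .$$
So $\mathbb E|\Gamma|\le5a/2$. Integrating $|f'|$ over $[0,\pi/2]$ gives $f(0)\le\frac52\sqrt{\pi/2}\;a/\sqrt d\le4a/\sqrt d$. ∎

### B.3. The Hard Distributions

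**The exponents $2/q$ and $1/q$.** Set $a=\lceil13(n\epsilon)^2\rceil$ for part (a) and $a=\lceil n\epsilon\rceil$ for part (b). Padding with zeros lets us assume $d=(1600a)^2$. Put $\omega=(a/d)^{1/q}$.

Draw a Gaussian pair $\Theta=(Z_0,V_0)$ of $d\times a$ matrices. Given $\Theta$, generate each record independently as follows.

1. Draw a Gaussian $\xi$, and set $\Omega=(\Theta+\xi)/\sqrt2$.
2. Draw $X$ from its conditional law given $\Omega$ under (6).
3. Set $\bar X=X\,\mathbf 1\{\|X\|_\infty\le3\sqrt d\}/(3d^{1/2+1/q})$.
4. Draw a uniform sign $e$, and output $(x,y)=(e\bar X,e\omega)$.

Then $\|x\|_q\le1$. After averaging over $\Theta$, the pair $(X,\Omega)$ has the law (6). Below, $(X,\Omega)$ belongs to a fresh test record, and expectations include $\Theta$.

*The comparator.* Let
$$\theta=\frac{Z_0V_0^\top}{9d\,a^{1/p}}\ \mathbf 1\{\|Z_0\|_\infty\le3\sqrt d,\ \|V_0\|_\infty\le3\sqrt d\}.$$
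This matrix has rank at most $a$ and operator norm at most $a^{-1/p}$. So $\|\theta\|_p\le1$ and $|\langle\theta,x\rangle|\le\|\theta\|_1\|x\|_\infty\le\omega$. Its loss is therefore $\omega-\langle\theta,\bar X\rangle$.

Given $\Omega=(Z,V)$, the matrices $Z_0,V_0,X$ are independent, and $Z_0,V_0$ have means $Z/\sqrt2$ and $V/\sqrt2$. By (7) and $\mathbb E\,Z^\top Z=dI$,
$$\mathbb E\langle Z_0V_0^\top,X\rangle=\frac{\sqrt d}2\,\mathbb E\operatorname{tr}(\Sigma^{-1/2}V^\top V)\ge\frac{\sqrt d}{2\sqrt{10}}\,\mathbb E\big[|V|^2\,\mathbf 1\{\|V\|_\infty\le3\sqrt d\}\big].$$
Here $\mathbb E|V|^2=ad$ and $1/(2\sqrt{10})>0.158$.

A Gaussian matrix with at most $d$ rows and columns has operator norm above $3\sqrt d$ with probability at most $e^{-d/2}$ (Davidson & Szarek, 2001). Both $|V|^2$ and $\langle Z_0V_0^\top,X\rangle$ have second moment at most $15d^6$, by Hölder's inequality. By Cauchy–Schwarz, each of the four truncations therefore changes the corresponding expectation by at most $4d^3e^{-d/4}$. Since $d\ge1600^2$, the expectation of $\langle Z_0V_0^\top,X\rangle$ after truncation is still at least $ad^{3/2}/7$. Hence
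$$\mathbb E\langle\theta,\bar X\rangle\ge\frac{ad^{3/2}/7}{27\,a^{1/p}d^{3/2+1/q}}\ge\frac\omega{200}.$$

*The private predictor.* Clipping $h$ to $[-\omega,\omega]$ does not increase its loss, so assume it is clipped. Averaged over the sign $e$, its loss is $\omega-\omega g_h(X)$, where
$$g_h(X)=\frac{h(\bar X)-h(-\bar X)}{2\omega}.$$
This function is odd and bounded by $1$.

Each training record is a randomized function of its own $\Theta+\xi_i$. So $h$ is $(\epsilon,\delta)$-differentially private as a function of these vectors. In part (a) their dimension is $D=2da=O((n\epsilon)^6)$. Thus $\delta\le cn^{-6}$ implies $\delta D\le\epsilon^4$ when $c$ is small enough.

In both parts, data processing and Lemma 3 give $I(\Omega;h)\le I(\Theta;h)\le a$. Also, $h$ is conditionally independent of $X$ given $\Omega$. Lemma 4 then gives $\mathbb E\,g_h(X)\le1/400$.

The excess risk averaged over $\Theta$ is thus at least $\omega/400$, and some value of $\Theta$ attains this bound. Since $\omega=(1600^2a)^{-1/q}$, we obtain $c(n\epsilon)^{-2/q}$ in part (a) and $c(n\epsilon)^{-1/q}$ in part (b).

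**The exponents $1/2$ and $1/p$.** We include the standard argument (compare Arora et al., 2022). Let $k=\lceil6n\epsilon\rceil\le d$ and $\omega=k^{-1/\max\{p,2\}}$. For $j\le k$, let $x^{(j)}$ be the matrix with a single entry $1$, in position $(1,j)$ if $p\le2$ and in position $(j,j)$ otherwise.

Draw $s\in\{\pm1\}^k$ uniformly, and let each record be $(x^{(j)},\omega s_j)$ for a uniform $j$. The matrix $\omega\sum_js_jx^{(j)}$ has Schatten $p$-norm $1$ and zero loss.

Changing one record moves the output law by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. Flipping $s_j$ changes $n/k$ records on average, so it moves the output law by at most $1/2$. For $h$ clipped to $[-\omega,\omega]$, this gives $\mathbb E[s_jh(x^{(j)})]\le\omega/2$. The expected loss is therefore at least $\omega/2$.

Choosing the harder of the two constructions completes part (a). ∎

## C. Proofs for Private ERM over the Trace Norm Ball

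### C.1. Proof of Privacy Guarantee (Theorem 3)

*Proof.* The zero predictor is private, so consider the other branch. Let $\rho,\rho'$ be the minimizers on two neighboring data sets. They are positive definite, because the entropy has infinite slope at the boundary of $\mathcal S$ while the loss is Lipschitz.

The Bregman divergence of the regularizer is $\mathrm D(\rho\|\rho')=\operatorname{tr}\rho(\ln\rho-\ln\rho')$. We add the two optimality inequalities and use $\|M(x)\|_\infty\le1$. Together with the quantum Pinsker inequality $\mathrm D(\rho\|\rho')\ge\frac12\|\rho-\rho'\|_1^2$, this gives
$$\|\rho-\rho'\|_1^2\le\mathrm D(\rho\|\rho')+\mathrm D(\rho'\|\rho)\le\Delta\|\rho-\rho'\|_1 .\tag{8}$$
So $\|\rho-\rho'\|_1\le\Delta$, and the two divergences sum to at most $\Delta^2$.

Let $(z_i,v_i)$ and $(z_j',v_j')$ be the eigenpairs of $\rho$ and $\rho'$. Using $\ln t\ge2(1-t^{-1/2})$,
$$\mathrm D(\rho\|\rho')=\sum_{i,j}\langle v_i,v_j'\rangle^2z_i\ln\frac{z_i}{z_j'}\ge2-2\operatorname{tr}\big(\sqrt\rho\sqrt{\rho'}\big)=|H|^2,$$
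where $H=\sqrt\rho-\sqrt{\rho'}$. The same bound holds with $\rho$ and $\rho'$ exchanged, so $2|H|^2\le\Delta^2$.

The function $G_0\mapsto|HG_0|/\sqrt k$ has mean at most $|H|$ and is $|H|$-Lipschitz. By Gaussian concentration, it is at most $|H|(1+\sqrt{2\ln(2/\delta)})$ except with probability $\delta/2$.

Condition on any $G_0$ satisfying this bound. The two means of $(Y_1,Y_2)$ are then within distance $\sigma\,\mu(\epsilon,\delta/2)$. By Fact 1, the two conditional output laws satisfy the privacy inequality with parameters $(\epsilon,\delta/2)$. Averaging over $G_0$ proves the theorem. ∎

### C.2. Proof of Utility Guarantee (Theorem 4)

*Proof.* By the choice of $\lambda$, both $\lambda\ln(2d)$ and $\sigma d^{1/4}$ are of the order claimed in the theorem. The zero predictor has excess risk at most $1$, so we may assume $\sigma d^{1/4}\le1$.

Write $\theta^*=\sum_jz_ju_jv_j^\top$ for its singular value decomposition, and set
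$$\rho^*=\sum_j\frac{z_j}2\binom{u_j}{v_j}\binom{u_j}{v_j}^{\!\top}+\Big(1-\sum_jz_j\Big)\frac I{2d} .$$
Then $\rho^*\in\mathcal S$ and $\langle\rho^*,M(x)\rangle=\langle\theta^*,x\rangle$ for all $x$.

The regularizer takes values in $[-\lambda\ln(2d),0]$. By (8), replacing one record changes the loss of $\widehat\rho$ at any point by at most $\Delta$. So its expected generalization gap is at most $\Delta$. Hence $\langle\widehat\rho,M(\cdot)\rangle$ has expected excess risk at most $\lambda\ln(2d)+\Delta$.

Now fix $x$ and $\widehat\rho$. Write $M=M(x)$ and $Y=\widehat\rho^{\,1/2}G_0/\sqrt k$. The difference $h_{priv}(x)-\langle\widehat\rho,M\rangle$ is the sum of four centered terms:

- $\operatorname{tr}(Y^\top MY)-\langle\widehat\rho,M\rangle$, with variance $2|\widehat\rho^{\,1/2}M\widehat\rho^{\,1/2}|^2/k\le2/k$;
- $\sigma\operatorname{tr}(G_1^\top MY)$ and $\sigma\operatorname{tr}(Y^\top MG_2)$, each with variance $\sigma^2\,\mathbb E|MY|^2\le\sigma^2$;
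- $\sigma^2\operatorname{tr}(G_1^\top MG_2)$, with variance $\sigma^4k|M|^2\le2\sigma^4kd$.

Since $1\le k\sigma^2\sqrt d\le2$, each standard deviation is $O(\sigma d^{1/4})$. The loss is $1$-Lipschitz and $\Delta\le\sigma$. Therefore $\mathbb E[\mathrm{Ex}(h_{priv})]=O(\lambda\ln(2d)+\sigma d^{1/4})$, which is the claimed bound. ∎
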